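\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof of the Approximation and Bi-Criteria\\ Guarantees for $k$-means++}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the guarantees that Makarychev, Reddy, and Shan
established for $k$-means++: the $5(\ln k+2)$ approximation with $k$ centers, and both bi-criteria
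bounds with $k+\Delta$ centers. We pad the optimal clustering with $\Delta$ empty clusters, cap the
sampling weights in the analysis as Kaplan and Naori do, and check that one explicit potential does
not increase in expectation. The resulting factor,
$3\big(1+\frac1{\Delta+1}+\dots+\frac1{\Delta+k-1}\big)$, is smaller than each of the three bounds.
The argument is the same for every $\Delta\ge0$ and needs no comparison process or stopping time.
\end{abstract}

\section{Introduction}

In $k$-means clustering, one places $k$ centers in Euclidean space so as to minimize the total
squared distance from a data set $\X$ to the centers. Practitioners usually run the local
improvement heuristic of \citet{lloyd} and start it from centers found by $k$-means++
(\citealp{AV07}; see also \citealp{ORSS06}). This seeding procedure draws data points one at a time,
weighting each point by its squared distance to the points drawn earlier. \citet{AV07} bounded its
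expected cost by $8(\ln k+2)$ times the optimal cost $\opt_k(\X)$.

The logarithm can be avoided by drawing $k+\Delta$ centers while still competing with the best $k$
centers. \citet*{ADK09} and \citet{Wei16} obtained constant \emph{bi-criteria} factors of this kind
for $\Delta$ proportional to $k$. \citet*{MRS20} strengthened the guarantees in both settings. Their
result is the subject of this paper. Let $\cost_t(\X)$ be the cost of the first $t$ centers drawn by
$k$-means++, and let $a^+=\max\{a,0\}$.

\begin{theorem}[{\citealp[Theorems 4.4 and 5.1]{MRS20}}]\label{thm:mrs}
For every $k\ge1$, we have $\E[\cost_k(\X)]\le5(\ln k+2)\,\opt_k(\X)$. For every integer
$\Delta\ge1$, the expectation $\E[\cost_{k+\Delta}(\X)]$ is at most $\opt_k(\X)$ times the smaller of
\[
\text{\rm(A)}\quad 5\Big(2+\frac1{2e}+\Big(\ln\frac{2k}{\Delta}\Big)^{+}\Big)
\qquad\text{and}\qquad
\text{\rm(B)}\quad 5\Big(1+\frac{k}{e(\Delta-1)}\Big),
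\]
where {\rm(B)} is omitted if $\Delta=1$.
\end{theorem}

The original proof has three parts. The factor $5$ comes from a three-case inequality followed by an
optimization over order polytopes. Bound (B) comes from a change of measure between two auxiliary
Markov chains and the optional stopping theorem. For bound (A), the run is cut at a stopping time; a
lemma of \citet{Das13} handles the first piece, and the argument for (B) handles the second.

\citet{KN26} recently found another proof, with sharper bounds. They count a cluster as covered only
when it is sampled from a capped part of its weight, which lowers $5$ to $(3+\sqrt5)/2$. They then
compare $k$-means++ with an auxiliary ``equal-mass'' process, through an induction in which a
simulated future of that process decides which wasted samples are charged. A further analysis of
the auxiliary process gives a closed form in terms of the Lambert $W$ function.

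\medskip

\noindent\textbf{Our contributions.}
We derive all of Theorem~\ref{thm:mrs} from one inequality, valid for every $\Delta\ge0$
(Theorem~\ref{thm:main}):
\[
\E[\cost_{k+\Delta}(\X)]\le 3\Big(1+\sum_{j=\Delta+1}^{k+\Delta-1}\frac1j\Big)\opt_k(\X).
\]
Its proof consists of one lemma about a single cluster (Lemma~\ref{lem:cap}) and one lemma about a
single step of the algorithm (Lemma~\ref{lem:step}). Two observations keep it short.

First, extra centers need no analysis of their own. We append $\Delta$ \emph{empty} clusters to the
optimal clustering, so that there are as many clusters as centers. The analysis pays $1/j$ when the
number of uncovered clusters falls from $j$ to $j-1$. Empty clusters are never covered, so the terms
with $j\le\Delta$ are never paid.

Second, the delicate coefficient $1/e$ in (B), which both earlier proofs extract from an auxiliary
process, does not have to be extracted at all. Once the leading constant is $3$ instead of $5$,
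bound (B) follows from the logarithmic bound by the inequality $\ln y\le y/e$.

The other ingredients come from earlier work. Capping is due to \citet{KN26}, who build on
\citet*{KNR23}. Lemma~\ref{lem:cap} is their balancing bound with a weaker constant, and we prove it
in full. The first term of our potential is that of \citet{Das13}. The harmonic weight in its second
term goes back to the induction of \citet{AV07}, and \citet[Section~2.1]{Red26} also uses the
decrease of such a weight to cancel another charge. What we contribute is the short route to
Theorem~\ref{thm:mrs}; the bounds of \citet{KN26} remain sharper than ours.

We include two supplements, neither of which is used in the main proof. Section~\ref{sec:parallel}
recovers the guarantee of \citet{MRS20} for $k$-means$\parallel$, with $3$ in place of $5$.
Appendix~\ref{sec:five} proves their factor-$5$ lemma in a few lines.

\medskip

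\noindent\textbf{Other related work.}
For $\Delta=0$, \citet{Red26} determined the exact worst-case ratio of $k$-means++, which lies
between $2\ln k+2$ and $2\ln k+4$. That proof starts from the factor-$5$ lemma and Dasgupta's
potential, and then studies repeated samples from the same cluster. \citet{Roz26} analyzed
$k$-means++ with a random number of centers. \citet*{JKS14} used rejection within an analysis to turn
$k$-means++ samples into uniform samples from a cluster. The $k$-means$\parallel$ algorithm is due to
\citet{BMVKV12}; see \citet*{BLK17} and \citet{Roz20} for other analyses.

\section{Preliminaries}\label{sec:prelim}

Let $\X\subset\R^d$ be a finite nonempty data set; repeated points are allowed and are counted
separately. For a finite nonempty set of centers $C\subset\R^d$ and for $P\subseteq\X$, write
\[
\cost(x,C)=\min_{c\in C}\norm{x-c}^2,\qquad
\cost(P,C)=\sum_{x\in P}\cost(x,C),\qquad
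\opt_i(P)=\min_{|C|=i}\cost(P,C).
\]
If $P$ is nonempty and has mean $\mu$, expanding the squares gives
$\cost(P,\{z\})=\cost(P,\{\mu\})+|P|\,\norm{z-\mu}^2$. Hence $\opt_1(P)=\cost(P,\{\mu\})$, and
summing over $z\in P$ yields the standard identity
\begin{equation}\label{eq:pairs}
\sum_{x\in P}\cost(P,\{x\})=\sum_{(x,y)\in P\times P}\norm{x-y}^2=2|P|\,\opt_1(P).
\end{equation}

\noindent\textbf{$k$-means++ seeding:}
Step $1$ sets $C_1=\{c_1\}$ for a uniformly random $c_1\in\X$. For $t\ge1$, step $t+1$ draws
$x\in\X$ with probability $\cost(x,C_t)/\cost(\X,C_t)$ and sets $C_{t+1}=C_t\cup\{x\}$. If
$\cost(\X,C_t)=0$, the step draws nothing and sets $C_{t+1}=C_t$. We abbreviate $\cost(P,C_t)$ to
$\cost_t(P)$.

\section{General framework}\label{sec:framework}

In this section, we set up the bookkeeping for the proof. Take an optimal partition
$P_1,\dots,P_k$ of $\X$ and append empty sets $P_{k+1},\dots,P_{k+\Delta}$. We call all $k+\Delta$
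sets \emph{clusters}. They satisfy $\sum_i\opt_1(P_i)=\opt_k(\X)$.

The \emph{excess} of a cluster $P$ with respect to centers $C$ is
\[
\exc(P,C)=\big(\cost(P,C)-3\,\opt_1(P)\big)^+.
\]
We spread the excess over the points of $P$ by capping their costs at a common level
$\theta=\theta(P,C)\ge0$:
\begin{equation}\label{eq:cap}
g(x,C)=\min\{\cost(x,C),\theta\},\qquad\text{with $\theta$ chosen so that}\quad
\sum_{x\in P}g(x,C)=\exc(P,C).
\end{equation}
Such a level exists because the sum grows continuously from $0$ to $\cost(P,C)$ as $\theta$ grows.

Each step is either a \emph{hit} or a \emph{miss}, and a cluster is \emph{covered} once it has been
hit. Step $1$ hits the cluster of $c_1$. If step $t+1$ draws a point $x$ from an uncovered cluster
$P$, we toss a coin and declare a hit on $P$ with probability $g(x,C_t)/\cost(x,C_t)$. All remaining
steps are misses. The coins do not affect the algorithm, so an uncovered cluster may contain
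centers. We write $\E_t$ for expectation given the draws and coins of the first $t$ steps.

After $t$ steps, let $M_t$ be the number of misses and $K_t$ the number of uncovered clusters. Empty
clusters are never hit, and the number of hits is $t-M_t=k+\Delta-K_t$. Therefore,
\begin{equation}\label{eq:count}
K_t\ge\Delta\quad\text{for all }t,\qquad\text{and}\qquad M_{k+\Delta}=K_{k+\Delta}.
\end{equation}
For each cluster $P$, define
\[
U_t(P)=\begin{cases}0,&\text{$P$ covered},\\ \exc(P,C_t),&\text{$P$ uncovered},\end{cases}
\qquad
H_t(P)=\begin{cases}\cost_t(P),&\text{$P$ covered},\\ 3\,\opt_1(P),&\text{$P$ uncovered}.\end{cases}
\]
Let $U_t$ and $H_t$ be the sums of these quantities over all clusters. The definitions give three
facts.
\begin{itemize}
\item[(F1)] $\cost_t(\X)\le U_t+H_t$.
\item[(F2)] Adding a center raises no cost. Hence $U_{t+1}(P)\le U_t(P)$ always, and
$H_{t+1}(P)\le H_t(P)$ unless step $t+1$ hits $P$.
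\item[(F3)] Condition on the first $t$ steps, and suppose that $Z=\cost_t(\X)>0$. By \eqref{eq:cap},
step $t+1$ hits $P$ with probability $U_t(P)/Z$. So it is a hit with probability $U_t/Z$ and, by
(F1), a miss with probability at most $H_t/Z$.
\end{itemize}

\section{Bound on the cost of covered clusters}\label{sec:covered}

We now show that the amount $3\,\opt_1(P)$, which $H_t$ sets aside for an uncovered cluster $P$,
pays in expectation for the cost of $P$ when it is hit.

\begin{lemma}[{cf.\ \citealp[Section~3]{KN26}}]\label{lem:cap}
For every cluster $P$ and every set of centers $C$,
\[
\sum_{x\in P}g(x,C)\,\cost(P,\{x\})\le3\,\opt_1(P)\,\exc(P,C).
\]
\end{lemma}

\begin{proof}
Write $n=|P|$, $\sigma=\opt_1(P)$, $u=\exc(P,C)$, and $w_x=\cost(x,C)$. If $u=0$, both sides vanish.
Otherwise, \eqref{eq:cap} gives
\[
\sum_{x\in P}(w_x-\theta)^+=3\sigma\qquad\text{and}\qquad\sum_{y\in P}(\theta-w_y)^+=n\theta-u.
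\]
The triangle inequality gives $|\sqrt{w_x}-\sqrt{w_y}|\le\norm{x-y}$, so
\[
(w_x-\theta)(\theta-w_y)
=\theta\big(\sqrt{w_x}-\sqrt{w_y}\big)^2-\big(\theta-\sqrt{w_xw_y}\big)^2
\le\theta\,\norm{x-y}^2.
\]
Sum this over the pairs $(x,y)\in P\times P$ with $w_x>\theta>w_y$. No pair occurs in both orders, so
\eqref{eq:pairs} yields $3\sigma(n\theta-u)\le\theta n\sigma$, that is,
$2\theta n\sigma\le3\sigma u$. Using $g(x,C)\le\theta$ and \eqref{eq:pairs} once more, we get
\[
\sum_{x\in P}g(x,C)\,\cost(P,\{x\})\le2\theta n\sigma\le3\sigma u.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:H}
We have $\E[H_1]\le3\,\opt_k(\X)$. For $t\ge1$, whenever $U_t>0$,
\[
\E_t[H_{t+1}\mid\text{step $t+1$ is a hit}]\le H_t.
\]
\end{corollary}

\begin{proof}
In both claims, condition on the cluster $P$ that is hit. In step $1$, the center is uniform in $P$,
so $H_1(P)$ has mean $2\,\opt_1(P)$ by \eqref{eq:pairs}; every other cluster $Q$ contributes
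$3\,\opt_1(Q)$. In step $t+1$, the center is $x\in P$ with probability $g(x,C_t)/\exc(P,C_t)$, and
then $H_{t+1}(P)\le\cost(P,\{x\})$. By Lemma~\ref{lem:cap}, the mean of $H_{t+1}(P)$ is at most
$3\,\opt_1(P)=H_t(P)$. The other terms do not increase, by (F2).
\end{proof}

\section{\texorpdfstring{Bi-criteria approximation of $k$-means++}{Bi-criteria approximation of k-means++}}
\label{sec:main}

In this section, we prove the following bound and deduce Theorem~\ref{thm:mrs} from it. For an
integer $K\ge\Delta$, let
\[
h(K)=1+\sum_{j=\Delta+1}^{K}\frac1j.
\]

\begin{theorem}\label{thm:main}
For all integers $k\ge1$ and $\Delta\ge0$, the first $k+\Delta$ centers of $k$-means++ satisfy
\[
\E[\cost_{k+\Delta}(\X)]\le3\,h(k+\Delta-1)\,\opt_k(\X).
\]
\end{theorem}

\subsection{\texorpdfstring{Proof overview of Theorem~\ref{thm:main}}{Proof overview}}

We follow the potential
\[
\Psi_t=\frac{M_t\,U_t}{K_t}+h(K_t)\,H_t,
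\]
whose first term is taken to be $0$ if $K_t=0$. At the start there are no misses, so only the second
term is present. At the end $M_t=K_t$, so the potential is at least the cost. In between, a miss
adds at most $U_t/K_t$ and has sampling weight at most $H_t$. A hit removes at least $H_t/K_t$ on
average and has sampling weight $U_t$. The two products cancel.

\subsection{\texorpdfstring{Analysis of $k$-means++}{Analysis of k-means++}}

\begin{lemma}\label{lem:step}
For every $t\ge1$, we have $\E_t[\Psi_{t+1}]\le\Psi_t$.
\end{lemma}

\begin{proof}
Condition on the first $t$ steps and drop the subscript from $M_t,K_t,U_t,H_t$. If $U=0$, the next
step is a miss, and (F2) gives $U_{t+1}=0$ and $H_{t+1}\le H$, which proves the claim. Assume $U>0$.
Then $Z=\cost_t(\X)>0$, and some nonempty cluster is uncovered, so $K\ge\Delta+1$.

A miss raises $M$ by one and leaves $K$ unchanged. By (F2), it raises neither $U$ nor $H$. So it
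increases the potential by at most $U/K$.

A hit leaves $M$ unchanged and lowers $K$ by one. Given a hit, the cluster that is hit is $P$ with
probability $U(P)/U$, and its term $U(P)$ drops to zero. By (F2) and the Cauchy--Schwarz inequality
over the $K$ uncovered clusters,
\[
\E_t[U_{t+1}\mid\text{hit}]\le U-\sum_P\frac{U(P)^2}{U}\le\frac{K-1}{K}\,U.
\]
Thus, given a hit, the first term of the potential does not increase in expectation (if $K=1$, it
becomes $0$). By Corollary~\ref{cor:H}, the second term has conditional expectation at most
$h(K-1)H=h(K)H-H/K$.

Weighting the two outcomes according to (F3), we obtain
\[
\E_t[\Psi_{t+1}]-\Psi_t\le\frac HZ\cdot\frac UK-\frac UZ\cdot\frac HK=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N=k+\Delta$. By \eqref{eq:count}, the first term of $\Psi_N$ equals $U_N$; if $K_N=0$, both are
zero. Since $h\ge1$, fact (F1) gives $\cost_N(\X)\le\Psi_N$. Also, $M_1=0$ and $K_1=N-1$. By
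Lemma~\ref{lem:step} and Corollary~\ref{cor:H},
\[
\E[\cost_N(\X)]\le\E[\Psi_N]\le\E[\Psi_1]=h(N-1)\,\E[H_1]\le3\,h(N-1)\,\opt_k(\X).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mrs}]
For $\Delta=0$, the factor in Theorem~\ref{thm:main} is at most $3(\ln k+2)$. For $\Delta\ge1$, put
$z=k/\Delta$. Comparing the sum in $h(k+\Delta-1)$ with $\int_\Delta^{k+\Delta}ds/s$ shows that the
factor is at most $3(1+\ln(1+z))$. Since $1+z\le\max\{2,2z\}$, this is at most $3(2+(\ln2z)^+)$,
which implies (A). Since $\ln y\le y/e$ for all $y>0$, it is also at most
\[
3+\frac3e+\frac{3z}e\le5\Big(1+\frac{k}{e\Delta}\Big),
\]
which implies (B).
\end{proof}

\section{\texorpdfstring{Analysis of $k$-means$\parallel$}{Analysis of k-means Parallel}}
\label{sec:parallel}

The sampling stage of $k$-means$\parallel$ has a parameter $\ell>0$. It starts from a set $C_1$
consisting of one uniformly random data point. Round $t$ forms $C_{t+1}$ by adding each $x\in\X$ to
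$C_t$ independently with probability $\min\{1,\ell\,\cost(x,C_t)/\cost(\X,C_t)\}$; nothing is added
if the cost is zero. The next statement is Theorem~6.1 of \citet{MRS20} with $3$ in place of $5$.
The proof is their Poisson sampling argument, applied to the capped weights.

\begin{theorem}
Let $\gamma=e^{-\ell/k}$ if $\ell<k$, and $\gamma=k/(e\ell)$ if $\ell\ge k$. After $T$ rounds of
$k$-means$\parallel$,
\[
\E[\cost(\X,C_{T+1})]\le\gamma^T\,\E[\cost(\X,C_1)]+\frac{3\,\opt_k(\X)}{1-\gamma}.
\]
\end{theorem}

\begin{proof}
Condition on $C_t$ and let $Z=\cost(\X,C_t)$. It suffices to show that the expected cost after the
round is at most $3\,\opt_k(\X)+\gamma Z$, and then to iterate. We may assume $Z>0$. For $i\le k$,
let $u_i=\exc(P_i,C_t)$ and $s_i=\ell u_i/Z$, so that $\sum_is_i\le\ell$.

Independently for each $P_i$ with $u_i>0$, draw a Poisson number, with mean $s_i$, of independent
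points from the distribution $g(\cdot,C_t)/u_i$ on $P_i$. By Poisson splitting, the events ``$x$ is
drawn'' are independent and have probabilities
$1-e^{-\ell g(x,C_t)/Z}\le\min\{1,\ell\,\cost(x,C_t)/Z\}$. We can therefore couple this experiment
with the round so that every drawn point belongs to $C_{t+1}$.

With probability $e^{-s_i}$, nothing is drawn from $P_i$, and its cost remains at most
$3\,\opt_1(P_i)+u_i$. Otherwise, Lemma~\ref{lem:cap}, applied to the first point drawn, bounds its
conditional expected cost by $3\,\opt_1(P_i)$. Let $f(s)=se^{-s}$ for $0\le s\le1$ and $f(s)=1/e$ for
$s\ge1$. This function is concave, nondecreasing, and at least $se^{-s}$. Hence
\[
\E[\cost(\X,C_{t+1})\mid C_t]-3\,\opt_k(\X)\le\frac Z\ell\sum_{i=1}^ks_ie^{-s_i}
\le\frac{Zk}{\ell}\,f\Big(\frac\ell k\Big)=\gamma Z.\qedhere
\]
\end{proof}

\appendix

\section{The factor 5 without capping}\label{sec:five}

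Our proof bypasses Lemma~4.1 of \citet{MRS20}. Since other papers use that lemma, we give a short
proof of it as well. We start from the inequality that gave \citet{AV07} the factor $8$, but
subtract $\opt_1(P)$ from the new cost before applying it.

\begin{lemma}[{\citealp[Lemma~4.1]{MRS20}}]\label{lem:five}
Let $P\subseteq\X$ and let $C$ be a set of centers with $\cost(P,C)>0$. If $c\in P$ is drawn with
probability proportional to $\cost(c,C)$, then $\E[\cost(P,C\cup\{c\})]\le5\,\opt_1(P)$.
\end{lemma}

\begin{proof}
Write $n=|P|$, $\sigma=\opt_1(P)$, $\phi=\cost(P,C)$, $w_x=\cost(x,C)$, and
$m_x=\cost(P,\{x\})\ge\sigma$. The new cost is at most $\min\{\phi,m_c\}$, so we may assume
$\phi\ge\sigma$. Summing $w_x\le2w_y+2\norm{x-y}^2$ over $y\in P$ gives
$nw_x\le2\phi+2m_x\le4\max\{\phi,m_x\}$. Therefore,
\[
nw_x\big(\min\{\phi,m_x\}-\sigma\big)\le4\big(\phi\,m_x-\sigma\max\{\phi,m_x\}\big)
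\le4\phi\,(m_x-\sigma).
\]
By \eqref{eq:pairs}, $\sum_{x\in P}(m_x-\sigma)=n\sigma$. Summing over $x\in P$ and dividing by
$n\phi$, we get $\E[\min\{\phi,m_c\}]-\sigma\le4\sigma$.
\end{proof}

\noindent\textbf{Remark:}
The bound $5(\ln k+2)$ and bound (A) can thus be proved without caps or coins. Call every draw from
an uncovered cluster a hit, and for uncovered $P$ set $U_t(P)=\cost_t(P)$ and $H_t(P)=5\,\opt_1(P)$.
Facts (F1)--(F3) still hold, and Lemma~\ref{lem:five} gives Corollary~\ref{cor:H} with $5$ in place
of $3$. The same potential then yields the factor $5\,h(k+\Delta-1)$. Capping is needed only to
obtain (B) from this potential too.

\end{document}
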